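# Learning-Augmented Moment Estimation with Next-Occurrence Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two kinds of predictions have been proposed for frequency estimation on recent data: whether an item is a heavy hitter, and when it will next occur. The first reduces the space for $F_p$ estimation from $n^{1-2/p}$ to $n^{1/2-1/p}$. It was not known whether the second reduces it at all. We determine the answer up to polylogarithmic factors.

On random-order streams, predicting the next occurrence reduces the space to $\widetilde\Theta(1+n^{1-4/p})$, and predicting the next $r\ge1$ occurrences reduces it to $\widetilde\Theta(1+n^{1-(r+3)/p})$. Thus $F_3$, $F_4$ and $\ell_4$ heavy hitters need only polylogarithmic space with one prediction per update. The algorithm supports every non-increasing decay function and has the optimal dependence on the rate of wrong predictions. On adversarial-order streams, in contrast, exact predictions of any depth leave the $\Omega(n^{1-2/p})$ lower bound intact.

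## 1 Introduction

A data stream is a sequence of items from a universe $[n]$, and its frequency vector $\mathbf x$ counts how often each item appears. Estimating the moment $F_p=\|\mathbf x\|_p^p$ in small space has been a central streaming problem since [AMS99]. Polylogarithmic space suffices for $p\le2$. For $p>2$ the space complexity is $\widetilde\Theta(n^{1-2/p})$ [BJKS04, CKS03, IW05], even when the items arrive in random order [LZ23, BGL+24]. Here and below, tildes hide polylogarithmic factors.

**Learning-augmented algorithms.** Predictions can get around this bound. Following [HIKV19], Jiang, Li, Lin, Ruan and Woodruff [JLL+20] studied an oracle that says whether an item is a heavy hitter. They showed that with it, $F_p$ takes $\widetilde\Theta(n^{1/2-1/p})$ space. This is still polynomial for every $p>2$.

**Time-decay streams.** When old updates expire or lose weight, the heavy hitters change over time. Shahout, Sabek and Mitzenmacher [SSM24] therefore proposed to predict the *next occurrence* of the arriving item, as is done in learning-augmented caching [LV21]. They used this to filter the input of a sliding-window counting algorithm and reported better accuracy in experiments.

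Nagawanshi, Panthangi, Wang, Woodruff and Zhou [NPW+26] instead carried the heavy-hitter oracle over to time-decay models. They pointed out that a next-occurrence oracle does not identify $\ell_p$ heavy hitters. They also left two matters unresolved: whether it can improve on standard streaming techniques, and how to use it under general decay.

**Our results.** We settle both matters. An oracle of *depth* $r$ predicts the next $r$ occurrences of the arriving item. It has *fault rate* $\delta$ if each answer is arbitrary with probability $\delta$.

- *Random order.* For constant $p>2$, $r\ge1$ and accuracy, and for $\delta\le1/2$, the space complexity of $F_p$ is
$$\widetilde\Theta\left(1+n^{1-(r+3)/p}+\delta\, n^{1-2/p}\right).$$
The algorithm makes one pass, needs the predicted gaps only up to a polylogarithmic factor, and also finds the $\ell_p$ heavy hitters. It accepts any non-increasing decay function at query time (Theorem 1). The lower bound holds without decay and for any constant number of passes (Theorem 3).
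- *Adversarial order.* With an exact oracle of any depth, $F_p$ still needs $\Omega(n^{1-2/p})$ bits, and $\Omega(n^{1-2/p}/\varepsilon^2)$ bits in one pass (Theorem 2). Both bounds are attained up to polylogarithmic factors with no oracle [IW05, GW18].
- *Both oracles.* In random order, adding a heavy-hitter oracle replaces $n$ by $\sqrt n$ in the displayed bound, and this is tight (Corollary 4). Taken alone, the exact depth-one oracle is polynomially better than the heavy-hitter oracle for $2<p<6$ and polynomially worse for $p>6$.

So in random order, the largest moment computable in polylogarithmic space is $2,4,5,6,\dots$ at depth $0,1,2,3,\dots$. The first prediction is worth two moments, and each further prediction is worth one.

| Oracle | Order | Space for $F_p$, $p>2$ | Remark |
|---|---|---|---|
| None | Either | $\widetilde\Theta(n^{1-2/p})$ | [IW05, CKS03, LZ23] |
| Heavy hitter | Adversarial | $\widetilde\Theta(n^{1/2-1/p})$ | [JLL+20, NPW+26] |
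| Next occurrence | Adversarial | $\widetilde\Theta(n^{1-2/p})$ | Theorem 2 |
| Next occurrence | Random | $\widetilde\Theta(1+n^{1-(r+3)/p})$ | Theorems 1 and 3 |
| Both | Random | $\widetilde\Theta(1+n^{1/2-(r+3)/(2p)})$ | Corollary 4 |

*Table 1: Bounds for constant accuracy and fault-free oracles.*

**Our techniques.** Consider $n$ updates in random order. One item, the needle, has frequency $k=n^{1/p}$, and all others have constant frequency. The needle's typical gap is $n/k$, but its *shortest* gap is about $n/k^2$. This fact also underlies the folklore algorithm for the needle problem (see [LZ23]).

The oracle lets us profit from it twice. Only a $k^{-2}$ fraction of the updates announce so short a gap, and each needs to be held for only $n/k^2$ steps. This takes $n/k^4$ memory. When a held item returns, we keep it only if its next gap is about $n/k$ or less. These survivors are a $k^{-3}$ fraction of the updates and are held for $n/k$ steps, which again takes $n/k^4$ memory. We count them as in sample-and-hold [EV03]. Precision sampling [AKO11, DLT07] and geometric time blocks [DGIM02, CS03] then give the decayed moment.

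For the lower bounds, the usual reductions from set disjointness fail, because a player would need the other players' inputs to produce the predictions. We use instead the fact that nothing points to the *first* occurrence of an item, so one player can add or remove it privately. An information bound shows that each such change is nearly invisible. Cut-and-paste [BJKS04] extends this to inputs with a single dangling pointer, which no exact oracle produces. Jayram's inequality [Jay09] then assembles these illegal inputs into a legal needle.

For random order we sample the needle through intervals, an idea of Lovett and Zhang [LZ23]. With pointers, the cost of an interval system is heavy-tailed. We bound its moment of order $1/2$, and this is where the exponent $r+3$ comes from.

## 2 Preliminaries

**The time-decay model.** The stream is $\sigma_1,\dots,\sigma_m\in[n]$ with $m\le\mathrm{poly}(n)$. A decay function is a non-increasing $w:\mathbb N\to[0,1]$ with $w(1)=1$. At time $t$, the decayed frequency vector is
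$$\mathbf x^w_i=\sum_{t'\le t:\ \sigma_{t'}=i}w(t-t'+1).$$
This covers sliding windows, polynomial and exponential decay, and ordinary streams ($w\equiv1$). For a set $B$ of times, $\mathbf x^B$ is the unweighted frequency vector of the updates in $B$.

A stream is in *random order* if it is a uniformly random permutation of a worst-case multiset. Success probabilities then include the choice of the permutation. A random-order algorithm therefore succeeds on every permutation-invariant distribution of streams.

**The learning-augmented framework.** Let $D_j(t)$ be the distance from $t$ to the $j$-th later occurrence of $\sigma_t$, or $\infty$ if there is none.

**Definition 1 (Next-occurrence oracles).** An oracle of depth $r$, distortion $\alpha\ge1$ and fault rate $\delta$ attaches values $\widehat D_1(t),\dots,\widehat D_r(t)$ to update $t$. Each time is *faulty* with probability $\delta$, independently of the other times and of the stream. At a non-faulty time,
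$$D_j(t)/\alpha\le\widehat D_j(t)\le\alpha D_j(t)\qquad\text{for all }j\le r.$$
Subject to this, the values are chosen by an adversary who sees the whole stream and the faulty times. The oracle is *exact* if $\alpha=1$ and $\delta=0$.

**Discussion of the oracle.** As in [LV21, SSM24], a prediction concerns only the arriving item. For $\alpha=2$ it fits in $O(r\log\log n)$ bits. The predictor implemented in [SSM24] is coarser, since it compares the gap with a single threshold. An accurate oracle for a random-order stream needs information about the order, such as an index over a shuffled log. Our results measure the value of that information. We do not study how to learn it and, as usual, do not charge for the oracle's memory.

Constants may depend on $p$ and, except in Theorem 2, on $r$. Real parameters are stored to $O(\log n)$ bits of precision.

## 3 Algorithm and Analysis for Random-Order Streams

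**Theorem 1 (Moment estimation under any decay).** Fix $p\ge2$ and $r\ge1$. Given an oracle of depth $r$, distortion $\alpha$ and fault rate $\delta\le1/2$, there is a one-pass algorithm for random-order streams that uses
$$\left(1+n^{1-(r+3)/p}+\delta n^{1-2/p}\right)\cdot\mathrm{poly}(\alpha,1/\varepsilon,\log n)$$
bits and has the following guarantee. For every fixed time $t$ and decay function $w$, supplied at query time, with probability at least $9/10$ it outputs a $(1\pm\varepsilon)$-approximation of $\|\mathbf x^w\|_p^p$ and a sparse vector $\widehat{\mathbf x}$ with $\|\widehat{\mathbf x}-\mathbf x^w\|_\infty\le\varepsilon\|\mathbf x^w\|_p$.

We prove this with error $O(\varepsilon)$, which suffices after rescaling. We assume that $\varepsilon$ is below a small constant. We also assume $\varepsilon\ge1/m$, since otherwise we can store the stream.

### 3.1 Tracking heavy items in one block

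Consider a block of $b$ consecutive updates, numbered $1,\dots,b$, with frequency vector $\mathbf y$. Each item $i$ has a threshold $k_i>0$. Given $\mathbf y$ and the thresholds, the block is in random order. Let $L=\lceil C\alpha^2\varepsilon^{-1}\log n\rceil$ for a large constant $C$.

> **Algorithm 1. The tracker.**
>
> Count items with $k_i\le L^2$ exactly. Among the rest, ignore those with $k_i>b$. For each remaining item, write $k=k_i$ and
> $$\Delta=\lceil Lb/k\rceil,\qquad g=\lceil Lb/k^2\rceil,\qquad \rho=Lb/(k^2g).$$
> When such an item arrives at time $t$, apply the one case that matches its state.
>
> 1. *Not stored.* Flip a coin with heads probability $\rho$. If it is heads, $t\le b/2$, $\widehat D_1(t)\le2\alpha g$ and $\widehat D_r(t)\le\alpha\Delta$, admit the item on *probation* with deadline $t+2g$.
> 2. *On probation.* If $\widehat D_r(t)\le\alpha\Delta$, *confirm* it with counter $1$ and deadline $t+\Delta$. Otherwise delete it.
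> 3. *Confirmed.* Increment its counter and set its deadline to $t+\Delta$.
>
> After each step $t$, delete all items whose deadline is $t$. At the end, output the vector $\widehat{\mathbf y}$ of counters.

Clearly $\widehat{\mathbf y}\le\mathbf y$ always holds. For $L^2<k\le b$ we have $g\le2b/L^2$ and $g\le\Delta\le2Lb/k\le2b/L$. The events in the next two lemmas depend only on the order, the faulty times and the coins. The conclusions therefore hold for all admissible oracle answers.

**Lemma 3.1 (Accuracy).** With probability $1-n^{-\Omega(C)}$, every item with $y_i\ge k_i$ has $\widehat y_i\ge(1-\varepsilon)y_i$.

*Proof.* Fix such an item. We may assume $L^2<k\le b$. Its positions form a uniform $y_i$-subset of $[b]$. Except with probability $e^{-\Omega(k)}$, we can couple this set to contain a set $T$ that includes each position independently with probability $k/(2b)$. By Chernoff bounds, the following hold with probability $1-n^{-\Omega(C)}$:

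- (a) every $\Delta$ consecutive positions of the block contain at least $r$ occurrences;
- (b) the first $\varepsilon b/2$ positions contain at most $\varepsilon y_i$ occurrences.

The first $\varepsilon b/2$ positions contain at least $\varepsilon b/(8g)$ disjoint cells of length $2g$. Since $gk/(2b)\le1$, the set $T$ meets both halves of a cell with probability at least $(gk/4b)^2$, independently across cells.

In such a cell, let $t_0<t_1$ be the first two occurrences. Call the cell good if neither time is faulty and the coin at $t_0$ is heads. Given the order, this has probability at least $\rho/4$, again independently across cells. So the probability that no cell is good is at most
$$\exp\left(-\frac{\varepsilon b}{8g}\cdot\frac{g^2k^2}{16b^2}\cdot\frac\rho4\right)=e^{-\varepsilon L/512}.$$

In a good cell, (a) shows that the test on $\widehat D_r$ passes at both $t_0$ and $t_1$. The test on $\widehat D_1$ passes at $t_0$. Whatever its state before $t_0$, the item is thus confirmed by time $t_1$. By (a) it is never deleted afterwards, and by (b) we miss at most $\varepsilon y_i$ occurrences. A union bound over the items finishes the proof. ∎

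**Lemma 3.2 (Space).** Let $z_i=L^2y_i/k_i$. With probability $1-n^{-\Omega(C)}$, the number of stored items is at all times
$$O\Big(L+\sum_i\min\{1,\ z_i^{r+3}+\delta z_i^2\}\Big).$$

*Proof.* The sum pays for all items with $z_i\ge1$, including all present items that are counted exactly. Consider any other item that can be stored, and drop the subscript. We have $y\ge1$, $z<1$ and $L^2<k\le b$. Hence
$$\frac{\alpha^2\Delta y}{b}\le2z,\qquad \frac{\rho gy}{b}=\frac{Ly}{k^2}\le z^2,\qquad \frac{\alpha^2gy}{b}\le z^2+\frac{\alpha^2y}{b}.\tag{1}$$

A *witness* asserts that the item occupies $j$ specified positions. It may also assert heads at one of them, and a fault at one of them. Its *weight* is $(ey/b)^j$, multiplied by $\rho$ if it asserts heads and by $\delta$ if it asserts a fault.

If the item is stored after step $t$, one of the following five cases holds. In each case, (1) bounds the total weight of the possible witnesses.

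1. It is on probation since a non-faulty time $t_0\in(t-2g,t]$. The coin at $t_0$ was heads, the next occurrence is within $2\alpha^2g$ steps, and $r-1$ more are within $\alpha^2\Delta$ steps. The weight is $O(z^2\cdot(z^2+\alpha^2y/b)\cdot z^{r-1})$.
2. It is on probation since a faulty time in $(t-2g,t]$, where the coin was heads. The weight is $O(\delta z^2)$.
3. It was confirmed at a non-faulty time $t_1>t-(r+3)\Delta$. It has an occurrence with heads in the $2g$ steps before $t_1$, and $r$ occurrences in the $\alpha^2\Delta$ steps after $t_1$. The weight is $O(z\cdot z^2\cdot z^r)$.
4. It was confirmed at a faulty time $t_1>t-(r+3)\Delta$. Omitting the $r$ later occurrences from case 3 gives weight $O(\delta z^3)$.
5. It was confirmed earlier. Having missed no deadline, it has $r+3$ occurrences in the last $(r+3)\Delta$ steps. The weight is $O(z^{r+3})$.

All these positions lie in the block, because admissions stop at $b/2$ and $2\alpha^2g+\alpha^2\Delta\le b/2$. The total weight over all items under consideration is therefore
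$$\mu=O\Big(\alpha^2+\sum_{i:z_i<1}(z_i^{r+3}+\delta z_i^2)\Big).$$

Now take witnesses for $S$ distinct items. If two of them share a position, they cannot both hold. Otherwise, since $b(b-1)\cdots(b-j+1)\ge(b/e)^j$ for all $j\le b$, the probability that all hold is at most the product of their weights. So at least $S$ of these items are stored with probability at most $\mu^S/S!\le(e\mu/S)^S$. Take $S=\lceil6\mu+L\rceil$ and a union bound over $t$. ∎

### 3.2 General time decay

Let $\beta=(\varepsilon/(100\ln(em/\varepsilon)))^p$. At time $t$, call a dyadic interval $B\subseteq[1,t]$ *admissible* if $|B|=1$ or $|B|\le\beta(t-\max B)$. The maximal admissible intervals form a partition $\mathcal P_t$ of $[1,t]$.

The parent of $B\in\mathcal P_t$ is not admissible, so $t-\max B<3|B|/\beta$. Thus $B$ is among the last $3/\beta+1$ completed dyadic intervals of its length, and $|\mathcal P_t|\le K$ for some $K=O(\beta^{-1}\log m)$.

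Let $w_B$ and $w'_B$ be the weights of the newest and oldest update of $B$. Put $\overline{\mathbf x}=\sum_{B\in\mathcal P_t}w_B\mathbf x^B$.

**Lemma 3.3.** With probability at least $0.99$, $\|\overline{\mathbf x}-\mathbf x^w\|_p\le2\varepsilon\|\overline{\mathbf x}\|_p$.

*Proof.* The left side is at most $\sum_B(w_B-w_B')\|\mathbf x^B\|_p$. Singletons contribute nothing. Blocks with $w_B\le\varepsilon/m$ contribute at most $\varepsilon\le\varepsilon\|\overline{\mathbf x}\|_p$ in total.

For any other block, let $B^+=[\min B,t]$ and $R_B=\|\mathbf x^B\|_p/\|\mathbf x^{B^+}\|_p$. Since $\overline{\mathbf x}\ge w_B\mathbf x^{B^+}$, the block contributes at most $(1-w'_B/w_B)R_B\|\overline{\mathbf x}\|_p$.

The interval $B^+$ contains at least $1/\beta$ disjoint sets of size $|B|$. The $p$-th moments of these sets sum to at most that of $B^+$, so random order gives $\mathbb E R_B^p\le\beta$. Moreover, $1-w'_B/w_B\le\ln(w_B/w_{B'})$, where $B'$ is the next older block. Applying this to all but the oldest of these blocks gives $\sum_B(1-w'_B/w_B)\le\ln(em/\varepsilon)$. Hence $\mathbb E\sum_B(1-w'_B/w_B)R_B\le\varepsilon/100$, and Markov's inequality applies. ∎

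Set $\eta=\varepsilon^2/C$, $\gamma=\varepsilon(\eta/8)^{1/p}/K$ and $q=\min\{p,r+3\}$. Let $U\in[n,2n]$ be prime, and let $\xi_1,\dots,\xi_n$ be pairwise independent and uniform on $\{1/U,2/U,\dots,1\}$. Define
$$\Lambda=\left(\frac{2L^2}{\gamma}\right)^p(1+\ln U)\left(n^{1-q/p}+\delta n^{1-2/p}\right),\qquad Z(\mathbf v,\theta)=\sum_{i:\ v_i^p\ge\theta\xi_i}\max\{v_i^p,\theta\}.$$

> **Algorithm 2. Moment estimation with time decay.**
>
> 1. On each dyadic interval $B$, and for each power of two $\tau\in[\gamma/2,m]$, run Algorithm 1 with $k_i=\tau\xi_i^{1/p}$. Abort a run that stores more than $C(L+K\Lambda)$ items.
> 2. When $B$ ends, let $\widehat{\mathbf x}^B$ be the coordinatewise maximum of the outputs of its surviving runs. Keep these vectors for the last $\lceil3/\beta\rceil+1$ intervals of each length.
> 3. On a query, output $\widehat{\mathbf x}=\sum_{B\in\mathcal P_t}w_B\widehat{\mathbf x}^B$ and $Z(\widehat{\mathbf x},\theta)$, where $\theta$ is the largest integer power of two with $Z(\widehat{\mathbf x},\theta)\ge\theta/\eta$.

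**Finalizing the proof of Theorem 1.** There are $O(\log^2n)$ active runs and $O(K)$ stored vectors, so the abort rule gives the space bound.

For $B\in\mathcal P_t$, consider the run with $\gamma\|\mathbf x^B\|_p/2<\tau\le\gamma\|\mathbf x^B\|_p$. For $a\in\{2,q\}$ we have
$$\mathbb E\,\xi_i^{-a/p}\le\mathbb E\,\xi_i^{-1}\le1+\ln U,\qquad \sum_i(\mathbf x^B_i)^a\le n^{1-a/p}\|\mathbf x^B\|_p^a.\tag{2}$$
Since $\min\{1,z^{r+3}+\delta z^2\}\le z^q+\delta z^2$, the sum in Lemma 3.2 has expectation at most $\Lambda$. By Markov's inequality and Lemmas 3.1 and 3.2, with probability at least $0.98$ none of these runs aborts and all are accurate. Using $w_B\|\mathbf x^B\|_p\le\|\overline{\mathbf x}\|_p$, we then have for every $i$
$$(1-\varepsilon)\overline{\mathbf x}_i-\gamma K\xi_i^{1/p}\|\overline{\mathbf x}\|_p\ \le\ \widehat{\mathbf x}_i\ \le\ \overline{\mathbf x}_i.\tag{3}$$
Together with Lemma 3.3, this gives the $\ell_\infty$ guarantee.

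For the moment estimate, let $F=\|\overline{\mathbf x}\|_p^p$, and note that $\overline{\mathbf x}$ is independent of $\xi$. The function $Z$ is monotone in $\mathbf v$. For fixed $\mathbf v$ and $\theta$, its mean lies in $[\|\mathbf v\|_p^p-\theta,\|\mathbf v\|_p^p]$ and its variance is at most $\theta\|\mathbf v\|_p^p$.

For $\theta\ge2\eta F$, Chebyshev's inequality gives $\Pr[Z(\overline{\mathbf x},\theta)\ge\theta/\eta]\le4\eta^2F/\theta$. Summing over powers of two, no such $\theta$ is selected except with probability $4\eta$.

Now let $\theta$ be one of the four powers of two in $[\eta F/8,2\eta F)$, and put $\mathbf v=(1-2\varepsilon)\overline{\mathbf x}$. If $v_i^p\ge\theta\xi_i$, then the subtracted term in (3) is at most $\gamma K(8/\eta)^{1/p}\overline{\mathbf x}_i=\varepsilon\overline{\mathbf x}_i$, so $\widehat{\mathbf x}_i\ge v_i$. Therefore
$$Z(\mathbf v,\theta)\le Z(\widehat{\mathbf x},\theta)\le Z(\overline{\mathbf x},\theta).$$
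By Chebyshev's inequality, both outer terms are $(1\pm O(\varepsilon))F$ for all four values, except with probability $O(1/C)$. The smallest of the four values then passes the test in step 3, so one of the four is selected. Lemma 3.3 completes the proof. ∎

## 4 The Lower Bounds

Both bounds are for $w\equiv1$. They apply to non-uniform algorithms with free random bits and a free clock. We write $P$ for the number of passes and $s$ for the number of bits of memory.

**Theorem 2 (Adversarial order).** Fix $p>2$. Suppose an algorithm has an exact oracle of any depth $r$, and succeeds with probability $2/3$ on every stream of length $O(rn)$.

1. If it approximates $F_p$ within a factor $2$, then $Ps=\Omega(n^{1-2/p})$.
2. If it gives a $(1\pm\varepsilon)$-approximation in one pass, where $n^{-1/p}\le\varepsilon\le\varepsilon_0(p)$, then $s=\Omega(n^{1-2/p}/\varepsilon^2)$.

**Theorem 3 (Random order).** Fix $p>2$ and $r\ge1$. Suppose an algorithm has an oracle of depth $r$, distortion $1$ and fault rate $\delta\in[0,1]$. If it approximates $F_p$ within a factor $2$ with probability $2/3$ on random-order streams of length at most $n$, then
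$$Ps=\Omega\left(\frac{n^{1-(r+3)/p}}{\log^{r+1}n}+\frac{\delta\,n^{1-2/p}}{\log n}\right).$$

### 4.1 The lower-bound framework

An *annotated symbol* is an item together with its $r$ predicted times, which we call pointers. Our streams also contain blanks $\bot$. A blank stands for a fresh item that appears nowhere else.

In each proof, the estimator distinguishes two distributions, NO and YES, with advantage at least $1/4$. By averaging, we fix its coins and the names given to the blanks. We then extend it arbitrarily to all sequences of annotated symbols, including inconsistent ones.

Cut the time axis into $N$ consecutive segments. The *transcript* lists the memory state at the end of every segment in every pass. If the annotated contents of the segments are independent, then a transcript $\pi$ has probability
$$\prod_{j=1}^Nf_j(\pi),\tag{4}$$
where $f_j$ depends only on the law of segment $j$.

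We use the Hellinger distance, defined by
$$h^2(\Pi,\Pi')=\tfrac12\sum_\pi\left(\sqrt{\Pi(\pi)}-\sqrt{\Pi'(\pi)}\right)^2=1-\sum_\pi\sqrt{\Pi(\pi)\Pi'(\pi)}.$$
Here $h$ is a metric, $h^2\le\mathrm{TV}\le\sqrt2\,h$, and $2h^2\le\mathrm{KL}$, with information measured in nats. The next lemma is a standard information bound in the style of [BJKS04].

**Lemma 4.1.** Suppose the segments are independent. Suppose also that segment $j$ is a function of independent variables $X_t$, $t\in S$, each equal to $\bot$ with probability at least $1/2$. Let $\Gamma_{t\to v}$ be the law of the transcript given $X_t=v$. Then
$$\sum_{t\in S}\sum_{v\ne\bot}\Pr[X_t=v]\;h^2(\Gamma_{t\to v},\Gamma_{t\to\bot})\le Ps.$$

*Proof.* Let $\Gamma$ be the law of the transcript $\pi$. By the triangle inequality,
$$h^2(\Gamma_{t\to v},\Gamma_{t\to\bot})\le\mathrm{KL}(\Gamma_{t\to v}\|\Gamma)+\mathrm{KL}(\Gamma_{t\to\bot}\|\Gamma).$$
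Since $\Pr[X_t\ne\bot]\le\Pr[X_t=\bot]$, the inner sum is at most $I(\pi;X_t)$. By independence, the double sum is at most $I(\pi;X_S)$. The segments stay independent given any prefix of the transcript. So in the chain rule for $I(\pi;X_S)$, only the $P$ states at the end of segment $j$ contribute, and each contributes at most $s$. ∎

Now suppose that segment $j$ contains a fixed position $t_j$, its *mark*, and that the segments are independent away from the marks. For a tuple $y=(y_1,\dots,y_N)$ of annotated symbols, let $\Pi(y)$ be the law of the transcript when $y_j$ is placed at $t_j$. We write $\bot$ also for the all-blank tuple.

Equation (4) gives the *cut-and-paste* identity: if $\{y_j,y_j'\}=\{z_j,z_j'\}$ for every $j$, then $h(\Pi(y),\Pi(y'))=h(\Pi(z),\Pi(z'))$. For $A\subseteq[N]$, let $y|_A$ agree with $y$ on $A$ and be blank elsewhere.

**Lemma 4.2 ([Jay09]).** For every $y$, we have $h^2(\Pi(\bot),\Pi(y))\le4\sum_jh^2(\Pi(\bot),\Pi(y|_{\{j\}}))$.

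*Proof.* Add dummy coordinates to make $N$ a power of two. Let $v_A=\sqrt{\Pi(y|_A)}-\sqrt{\Pi(\bot)}$. For disjoint $A$ and $B$, cut-and-paste gives $\|v_{A\cup B}\|_2=\|v_A-v_B\|_2$.

For a partition into $M$ parts, the sum of $\|v_A-v_B\|_2^2$ over unordered pairs of parts is at most $M\sum_A\|v_A\|_2^2$. Merging the parts along a random perfect matching thus multiplies $\sum_A\|v_A\|_2^2$ by at most $M/(M-1)$ in expectation. Start from singletons, repeat, and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

Fix an item $u$, the needle. Let $y[j,j']$ be the correctly annotated tuple in which $u$ occupies exactly $t_j,\dots,t_{j'}$ and the other marks are blank. In particular, $y[j'+1,j']=\bot$. The cost of adding a first occurrence is
$$d(j,j')=h^2\big(\Pi(y[j,j']),\Pi(y[j+1,j'])\big).$$
The next lemma bounds the visibility of the whole needle by these costs for short needles.

**Lemma 4.3.** For pointers of depth $r$,
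$$h^2\big(\Pi(\bot),\Pi(y[1,N])\big)\le16(r+1)^2\sum_{0\le j'-j\le r}d(j,j').$$

*Proof.* Fix $j$, and let $j'=\min\{j+r,N\}$ and $z=y[1,N]|_{\{j\}}$. The pointers have depth $r$, so $z$ and $y[j,j']$ agree at coordinate $j$. The pointers only look forward, so $y[j,j']$ and $y[j+1,j']$ agree at all other coordinates. Cut-and-paste gives
$$h\big(\Pi(z),\Pi(y[j+1,j'])\big)=h\big(\Pi(\bot),\Pi(y[j,j'])\big).$$
By the triangle inequality,
$$h(\Pi(\bot),\Pi(z))\le h\big(\Pi(\bot),\Pi(y[j+1,j'])\big)+h\big(\Pi(\bot),\Pi(y[j,j'])\big)\le2\sum_{i=j}^{j'}\sqrt{d(i,j')}.$$
Hence $h^2(\Pi(\bot),\Pi(z))\le4(r+1)\sum_{i=j}^{j'}d(i,j')$. Each pair $(i,j')$ arises for at most $r+1$ values of $j$, so Lemma 4.2 gives the claim. ∎

### 4.2 Adversarial order

**Proof of Theorem 2.** Repeating every update $r$ times in a row multiplies $F_p$ by $r^p$. The depth-$r$ pointers of the new stream are determined by the depth-one pointers of the old stream. So we may take $r=1$.

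Let $\lambda=\lfloor n/(7N)\rfloor$, with $N$ chosen below, and use $N$ segments of $3\lambda+1$ positions each. Segment $j$ owns:

- a mark $t_j$;
- $\lambda$ *single switches*, each consisting of an item and a position in segment $j$;
- if $j<N$, also $\lambda$ *double switches*, each consisting of an item, a first position in segment $j$ and a second position in segment $j+1$.

The *layout* assigns distinct items to $u$ and the switches, and distinct positions within each segment, uniformly at random. The items come from a fixed set $V$ of size $2\lambda N+1$, which leaves enough of $[n]$ to name the blanks.

The second position of a double switch always holds its item. The first position of every switch holds its item or a blank, according to an independent fair bit. Unused positions are blank. The marks are blank in NO and hold $u$ in YES.

Given the layout, the annotated segments are independent, because no pointer leads to a first position. To bound $d(j,j)$, regard $(u,t_j)$ as one more single switch of segment $j$, and regard the other marks as unused. Then $d(j,j)$ is the squared distance between the transcript laws given the two values of this switch's bit. The $\lambda+1$ single switches are exchangeable under the random layout, so Lemma 4.1 gives
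$$\mathbb E\,d(j,j)\le\frac{2Ps}{\lambda+1}.$$
Regarding $(u,t_j,t_{j+1})$ as one more double switch gives the same bound on $\mathbb E\,d(j,j+1)$. By Lemma 4.3,
$$\mathbb E\,h^2\big(\Pi(\bot),\Pi(y[1,N])\big)\le256NPs/\lambda.$$
So advantage $1/4$ requires $Ps=\Omega(n/N^2)$, even if the layout is revealed after the last pass.

For part 1, take $N=\lceil2(5n)^{1/p}\rceil$. Then $F_p\le2^pn$ in NO and $F_p\ge5\cdot2^pn$ in YES.

For part 2 we add a final spike, as in [Gan12, WZ21]. Let $M=\lceil n^{1/p}\rceil$ and $N=\lceil C\varepsilon M\rceil$, and choose $\varepsilon_0$ so that $N\le M$. Append every item of $V$ once in a fixed order, followed by $M$ copies of $u$. A pointer that was $\infty$ for an item of $V$ now leads to a position determined by that item alone. The appended part depends only on $u$. Hence the bound $s=\Omega(n/N^2)$ still applies.

The moment is $Y+N+(M+1)^p$ in NO and $Y+(M+1+N)^p$ in YES. Here $Y\le3^pn$ is a constant plus one bounded independent term per switch, so $\mathrm{Var}\,Y=O(n)$. Both moments are $O(n)$, with a constant independent of $C$. They differ by at least $NM^{p-1}\ge C\varepsilon n$, and $\varepsilon n\gg\sqrt n$. For large $C$, a $(1\pm\varepsilon)$-approximation therefore distinguishes the two cases. Since $N=O(\varepsilon n^{1/p})$, the claim follows. ∎

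### 4.3 Random order

Let $m$ be the largest power of two that is at most $n/2$. Let $c>0$ be a small constant depending on $r$. Let $\nu$ give probability $\theta=c/m$ to each item of $[m]$, and probability $1-c$ to $\bot$.

Mark each of $m$ positions independently with probability $k/m$, with $k$ chosen below. Fill the other positions independently from $\nu$, and draw $u$ uniformly from $[m]$. The marks are blank in NO and hold $u$ in YES. A blank at time $t$ is named $m+\varphi(t)$, for a uniformly random permutation $\varphi$ of $[m]$. Both distributions are then permutation-invariant.

In NO we have $\mathbb EF_p=O(m)$, so $F_p\le C_0m$ with probability $0.99$ for some constant $C_0$. Take $k=\lceil2(5C_0m)^{1/p}\rceil$. In YES we then have $F_p\ge5C_0m$ with probability $1-o(1)$. The estimator thus has advantage at least $0.3$.

Let $t_1<\dots<t_N$ be the marks, and assume $N\ge2$. Let $I_j$ be the largest dyadic interval that contains $t_j$ and no other mark. These intervals are disjoint. For $0\le a\le r$, put
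$$W_a=\sum_{j\le N-a}\ \prod_{i=j}^{j+a}\frac1{|I_i|}.$$
The first statement of the next lemma and the bound on $W_0$ are a form of the interval systems of [LZ23].

**Lemma 4.4.** Given the intervals, the marks are independent and $t_j$ is uniform in $I_j$. With probability at least $0.99$, we have $2\le N\le2k$ and
$$W_0=O\left(\frac{k^2\log m}{m}\right),\qquad W_a=O\left(k^2\Big(\frac{k\log m}{m}\Big)^{a+1}\right)\quad\text{for }1\le a\le r.$$

*Proof.* The parent of $I_j$ contains another mark, and hence that mark's whole interval. So every choice of one point per interval produces the same intervals. All sets of $N$ marks are equally likely, which proves the first statement.

Extend the marking to all positive integers, and let $g_j=t_j-t_{j-1}$ with $t_0=0$. These gaps are independent and geometric with parameter $\kappa=k/m$. Thus
$$\mathbb E\,g_j^{-1}=\frac{\kappa}{1-\kappa}\ln\frac1\kappa\le\phi,\qquad\text{where }\phi=2\kappa\ln m.$$
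The parent of $I_j$ contains a neighboring mark, so $|I_j|^{-1}\le2g_j^{-1}+2g_{j+1}^{-1}$. This gives $\mathbb E[W_0\mathbf 1_{2\le N\le2k}]\le8k\phi$.

For $a\ge1$, expand the bound
$$\prod_{i=j}^{j+a}|I_i|^{-1/2}\le\prod_{i=j}^{j+a}\sqrt2\left(g_i^{-1/2}+g_{i+1}^{-1/2}\right).$$
In each term, every gap has exponent $0$, $-1/2$ or $-1$. By independence and Jensen's inequality, the right side has expectation at most $(8\phi)^{(a+1)/2}$. The square root is subadditive, so
$$\mathbb E\left[W_a^{1/2}\,\mathbf 1_{2\le N\le2k}\right]\le2k(8\phi)^{(a+1)/2}.$$
Markov's inequality, and a Chernoff bound for $N$, finish the proof. ∎

From now on we condition on intervals that satisfy Lemma 4.4. We choose the segments so that segment $j$ contains $I_j$.

**Lemma 4.5 (Exact answers).** If the oracle always answers exactly, the advantage is at most
$$2c+\Big(384(r+1)^3c+O(Ps)\Big(NW_0+\sum_{a=1}^rm^aW_a\Big)\Big)^{1/2}.$$

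*Proof.* We first make the segments independent, and then compare a short needle with an ordinary item.

*Hiding first occurrences.* Give each item of $[m]$ an independent label. The label is $0$ with probability $1-c$, each $a\in[r]$ with probability $\mu_a=c/(2r)$, and each of $-1,\dots,-N$ with probability $\mu_0=c/(2N)$. A *configuration* $\omega$ consists of the labels and a word over $[m]\cup\{\bot,\star\}$, where $\star$ denotes a mark.

Let $H_j$ consist of the items of the following two kinds:

- the label is $-j$, and all occurrences of the item (possibly none) lie in $I_j$;
- the label is some $a\ge1$, the $a$-th last occurrence exists and lies in $I_{j+1}$, and all earlier occurrences (possibly none) lie in $I_j$.

The sets $H_j$ are disjoint. Let $S_j$ be the set of positions of $I_j$ that hold a symbol of $H_j\cup\{\bot\}$. To *resample* $\omega$, redraw every position of every $S_j$ independently from $\nu$ conditioned on $H_j\cup\{\bot\}$.

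Resampling changes none of the sets $H_j$ and $S_j$. So its possible outcomes partition the configurations into product sets, and it preserves the distribution of $\omega$.

An item of $H_j$ has no occurrence before $I_j$. Hence, with stars read as blanks, no pointer from outside $S_j$ depends on the symbols drawn in $S_j$. Given $\omega$, the annotated segments of the resampled word are therefore independent. We define $\Pi(y)$ and $d(j,j')$ with respect to this resampling.

Let $E$ be the event that $u$ has label $0$ and does not occur in $\omega$. It has probability at least $1-2c$ and is preserved by resampling. On $E$, the transcript laws for NO and YES are $\Pi(\bot)$ and $\Pi(y[1,N])$. The advantage is thus at most
$$2c+\Big(2\,\mathbb E\big[\mathbf 1_E\,h^2(\Pi(\bot),\Pi(y[1,N]))\big]\Big)^{1/2}.\tag{5}$$

*Turning a short needle into an ordinary item.* Fix $j$ and $0\le a\le r$ with $j+a\le N$. For $(\omega,u)\in E$, form $\omega'$ by writing $\bot$ at $t_j$ and $u$ at $t_{j+1},\dots,t_{j+a}$. Change the label of $u$ to $a$ if $a\ge1$, and to $-j$ if $a=0$. This adds $u$ to $H_j$ and $t_j$ to $S_j$, and makes no other change to any of these sets.

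Let $\Gamma^{\omega'}_{t\to v}$ be the transcript law when $\omega'$ is resampled and position $t$ receives $v$. Here the remaining stars are read as blanks and all pointers are correct.

The laws $\Pi(y[j,j+a])$ and $\Pi(y[j+1,j+a])$ arise from $\Gamma^{\omega'}_{t_j\to u}$ and $\Gamma^{\omega'}_{t_j\to\bot}$ by conditioning on the event that no other position of $S_j$ receives $u$. That event fails with probability at most $2\theta|I_j|$. By the triangle inequality and $h^2\le\mathrm{TV}$,
$$d(j,j+a)\le3h^2\big(\Gamma^{\omega'}_{t_j\to u},\Gamma^{\omega'}_{t_j\to\bot}\big)+12\theta|I_j|.\tag{6}$$
For every $\omega'$, Lemma 4.1 gives
$$\sum_{t\in S_j(\omega')}\ \sum_{v\in H_j(\omega')}h^2\big(\Gamma^{\omega'}_{t\to v},\Gamma^{\omega'}_{t\to\bot}\big)\le Ps/\theta.\tag{7}$$

*Changing the measure.* Let $Q$ be the law of a configuration with one uniform star in each $I_i$ for $i\notin[j,j+a]$, all other positions drawn from $\nu$, and random labels. The map $(\omega,u)\mapsto(\omega',t_j,u)$ is injective on $E$, and
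$$\Pr[\omega,u]=\frac{Q(\omega')}{m\,\theta^a\,\mu_a\prod_{i=j}^{j+a}|I_i|}.$$
Here the probability $1-c$ of the label $0$ cancels the probability $1-c$ of the blank at $t_j$. Summing over $\omega'$ and using (7),
$$\mathbb E\Big[\mathbf 1_E\,h^2\big(\Gamma^{\omega'}_{t_j\to u},\Gamma^{\omega'}_{t_j\to\bot}\big)\Big]\le\frac{Ps\,m^a}{c^{a+1}\mu_a\prod_{i=j}^{j+a}|I_i|}.$$
Now sum (6) over $j$ and $a$, using $\sum_j\theta|I_j|\le c$. Lemma 4.3 and (5) give the claim. ∎

**Lemma 4.6 (Faulty answers).** For fault rate $\delta>0$, the adversary can answer so that the advantage is at most $2c+O(PsW_0/\delta)^{1/2}$.

*Proof.* For each $j$, let $j'=\min\{j+r,N\}$ and $J_j=I_{j+1}\times\dots\times I_{j'}$, where an empty product has one element. At a faulty position of $I_j$ that is neither a mark nor a blank, the adversary reports a uniform tuple of $J_j$, padded with $\infty$. We call such an occurrence a *lie*. All other answers are correct, and we call those occurrences *honest*. In NO, the adversary can sample the marks from their conditional law given the stream.

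A configuration $\omega$ now records the lies and has no labels. An unmarked position of $I_j$ holds each particular lie in $[m]\times J_j$ with probability $\delta\theta/|J_j|$.

Let $H$ be the set of items with no honest occurrence in $\omega$. Let $S_j$ be the set of positions of $I_j$ that hold a symbol of $\{\bot\}\cup(H\times J_j)$, and resample these positions within that set. This changes neither $H$, nor the sets $S_j$, nor any other annotation. As before, resampling preserves the distribution and makes the segments independent.

Let $E$ be the event $u\in H$, which has probability at least $1-c$. Placing $y[1,N]$ on the marks gives exactly the YES input unless $u$ occurs at an unmarked position, which has probability at most $c$. So (5) holds again.

Fix $j$. Let $z=y[1,N]|_{\{j\}}$ and $v=(u,t_{j+1},\dots,t_{j'})$. On $E$ we have $v\in H\times J_j$. Form $\omega'$ by replacing the stars at $t_j,\dots,t_{j'}$ with blanks, and define $\Gamma^{\omega'}$ using the present resampling.

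The laws $\Pi(z)$ and $\Pi(\bot)$ arise from $\Gamma^{\omega'}_{t_j\to v}$ and $\Gamma^{\omega'}_{t_j\to\bot}$ by conditioning on $t_{j+1},\dots,t_{j'}$ staying blank. This event has probability at least $(1-c)^r\ge1/2$ and does not involve segment $j$. By (4), the conditioning multiplies both mass functions by the same function of the transcript, and this function is at most $2$. Hence
$$h^2(\Pi(z),\Pi(\bot))\le2h^2\big(\Gamma^{\omega'}_{t_j\to v},\Gamma^{\omega'}_{t_j\to\bot}\big).$$

Let $Q$ be the law of a configuration generated without the stars in $I_j,\dots,I_{j'}$. The map $(\omega,u)\mapsto(\omega',t_j,v)$ is injective, and
$$\Pr[\omega,u]\le\frac{2Q(\omega')}{m|I_j||J_j|}.$$
For each $\omega'$, Lemma 4.1 bounds the sum of the squared distances over all $t\in S_j$ and $v\in H\times J_j$ by $Ps|J_j|/(\delta\theta)$. Therefore
$$\mathbb E\big[\mathbf 1_E\,h^2(\Pi(z),\Pi(\bot))\big]\le\frac{4Ps}{c\,\delta|I_j|}.$$
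Sum over $j$, and apply Lemma 4.2 and (5). ∎

**Finalizing the proof of Theorem 3.** Intervals that violate Lemma 4.4 contribute at most $0.01$ to the advantage. Choose $c$ so that $2c+(384(r+1)^3c)^{1/2}\le0.1$.

Exact answers are admissible for every $\delta$. By Lemmas 4.4 and 4.5, advantage $1/4$ requires
$$Ps\cdot\frac{k^{r+3}\log^{r+1}m}{m}=\Omega(1).$$
For $\delta>0$, Lemmas 4.4 and 4.6 show that it also requires $Ps\cdot k^2\log m/(\delta m)=\Omega(1)$. Since $m=\Theta(n)$ and $k=\Theta(n^{1/p})$, the theorem follows. ∎

## 5 Combining the Two Oracles

Suppose each update $i$ also carries the heavy-hitter bit of [JLL+20, NPW+26], which says whether $\mathbf x_i^p\ge F_p/\sqrt n$.

**Corollary 4.** Fix $p>2$, $r\ge1$, $\alpha\ge1$ and $\varepsilon\le1/2$, and let $\delta\le1/2$. With both oracles, the one-pass space complexity of $(1\pm\varepsilon)$-approximating $F_p$ on undecayed random-order streams of known length is
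$$\widetilde\Theta\left(1+n^{1/2-(r+3)/(2p)}+\delta\,n^{1/2-1/p}\right).$$
With the heavy-hitter bits alone, $\widetilde\Omega(n^{1/2-1/p})$ bits are necessary even in random order.

*Proof.* For the upper bound, run Algorithm 2 with the whole stream as its only block. Set $k_i=\infty$ for every non-heavy item with $\xi_i>\xi_0$, where $\xi_0=8/(\eta\sqrt n)$. Such an item never contributes to $Z(\mathbf v,\theta)$ for $\mathbf v\le\mathbf x$ and $\theta\ge\eta F_p/8$. So the analysis of the moment estimate is unchanged.

It remains to bound the memory. There are at most $\sqrt n$ heavy items, so for them (2) holds with $\sqrt n$ in place of $n$. For the other items and $a\in\{2,q\}$,
$$\mathbb E\big[\xi_i^{-a/p}\,\mathbf 1_{\xi_i\le\xi_0}\big]\le\xi_0^{1-a/p}(1+\ln U).$$
Hence we may replace $n$ by $\sqrt n$ in the last factor of $\Lambda$, at the cost of a constant factor.

For the lower bound, use the distributions of Section 4.3 on a universe of size $c'\sqrt n$, for a small constant $c'$. In both cases $F_p\le\sqrt n$ with probability $0.99-o(1)$, and then every arriving item is heavy. Supplying the bit $1$ with every update therefore leaves advantage at least $1/4$, and the proof of Theorem 3 applies. The last statement is the case $\delta=1$ of this lower bound. ∎
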